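# MINIMAX ACQUISITION UNDER AN UNKNOWN BIAS BOUND: A UNIVERSAL PRICE AND THE VALUE OF EACH ROUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which biased observations are worth buying depends on how large the bias can be, and this is rarely known. We determine the cost of not knowing it. A learner with a hard budget buys Gaussian observations from a menu that includes trusted labels. The discrepancy has any dimension and lies in an unknown member of a nested family of symmetric convex sets. The price of adaptation is the best achievable worst-case ratio of the learner's risk to that of an oracle, which knows the set and chooses its own design. Let $L$ be the log ratio of the best information rates per unit cost under known and unrestricted bias. We prove that sequential acquisition has price $(2+o(1))L$ as $L\to\infty$, for every menu, dimension, family, and budget. This is also the price of combining just two given estimators, so uncertainty about which experiment to run is asymptotically free. Fixed designs have worst-case price $(2+o(1))dL$ in dimension $d$ and $(1+o(1))L^2$ over all dimensions. With $R\ge2$ rounds, the worst-case price is $(2+o(1))L\log^{(R-1)}L$. For multifidelity estimation with an unknown bias exponent, each additional round improves the optimal adaptive rate.

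## 1 INTRODUCTION

Model predictions, observational studies, and coarse simulations offer cheap but biased information about a population mean. If the bias is small, most of the budget should go to the cheapest source. If it is large, the budget belongs with trusted labels or with observations that identify the bias. Every intermediate bias level can call for a different purchase, and the buyer must spend without knowing which level applies.

Prediction-powered methods protect against unrestricted bias (Angelopoulos et al., 2023; Cowen-Breen et al., 2026). Anonymous (2026) optimizes fixed designs when a scalar bias has a known bound. That work classifies the optimal allocations using two information rates, $\Gamma_0$ and $\Gamma_\infty$, and leaves data-dependent bounds and adaptive acquisition open.

An unknown bound is well understood when the data are given. For an unbiased estimator and a possibly biased one with variance ratio $e^L$, the optimal risk inflation grows like $2L$ (Armstrong et al., 2025). Acquisition adds a second difficulty. The oracle concentrates its budget on one design, whereas the learner must also pay to find out which design to use. Epanomeritakis & Viviano (2026) study this comparison for one-round designs, with a prespecified linear estimator or with readers who apply their own beliefs. We ask what is achievable over all estimators and all sequential policies.

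The answer depends, to first order, only on $L=\log(\Gamma_0/\Gamma_\infty)$. The paper makes three contributions:

- **A universal price.** Sequential acquisition has price $(2+o(1))L$. Both the upper and the lower bound hold for each problem, uniformly in the number of sources and in the dimension and shape of the bias sets.
- **The cost of committing in advance.** The worst-case price of fixed designs is asymptotic to $2dL$ in dimension $d$, and to $L^2$ over all dimensions. Sequential acquisition thus gains an unbounded factor when the bound is unknown, although it gains at most a constant when the bound is known.
- **The value of each round.** We find the sharp worst-case price for every fixed number of rounds. The same hierarchy gives the optimal adaptive rates in a standard multifidelity model.

## 2 Observation model and price of adaptation

### 2.1 Observation types and policies

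The parameter is $v=(\theta,\delta)\in\mathbb R\times\mathbb R^d$, with target $\theta$. Spending $y>0$ on type $j\in\{0,\dots,m\}$ returns an independent observation

$$Z\sim\mathcal N(G_jv,\;y^{-1}I).\tag{1}$$

The matrices $G_j$ are known, and the trusted type has $G_0v=\theta$. This is the continuous-allocation model of Anonymous (2026) after whitening, with information $G_j^\top G_j$ per unit cost. It includes correlated pairs and calibration-only types.

Let $(K_h)_{0\le h\le\infty}$ be an increasing family of symmetric convex sets with $K_0=\{0\}$ and $K_\infty=\mathbb R^d$. Intervals, ellipsoids, or boxes of radius $h$ are examples, as are nested subspaces. A *problem* consists of a menu, such a family, and a budget $B>0$.

A *policy* acts in a bounded number of rounds. In each round it makes finitely many purchases, chosen using past data and an independent random seed. It spends at most $B$ on every path and returns an estimate $\widehat\theta$. Write $\Pi_\infty$ for all policies, and $\Pi_R$ for those with at most $R$ rounds and a nonrandom first round. Thus $\Pi_1$ consists of fixed designs with arbitrary estimators.

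### 2.2 Oracle risk and information rates

The oracle risk and the price of adaptation are

$$V(h)=\inf_{\Pi_\infty}\sup_{\theta\in\mathbb R,\,\delta\in K_h}\mathbb E_v(\widehat\theta-\theta)^2,\qquad
\mathcal A_R=\inf_{\Pi_R}\sup_h\sup_{\theta\in\mathbb R,\,\delta\in K_h}\frac{\mathbb E_v(\widehat\theta-\theta)^2}{V(h)}.\tag{2}$$

The ratio criterion follows Tsybakov (1998) and Armstrong et al. (2025). Define

$$\Gamma_0=\max_j|G_j(1,0)|^2,\qquad \Gamma_\infty=\min_{u\in\mathbb R^d}\max_j|G_j(1,u)|^2,\qquad L=\log\frac{\Gamma_0}{\Gamma_\infty}.\tag{3}$$

For $d=1$, the minimax theorem identifies these with the rates of Anonymous (2026), taken over the menu that includes the trusted type.

**Proposition 1 (Linear estimates for a known bound).** *We have $V(0)=1/(B\Gamma_0)$ and $V(\infty)=1/(B\Gamma_\infty)$. For every $V\ge V(0)$, some fixed design of cost $B$ admits a linear statistic with variance at most $V$ and mean $\theta+b(\delta)$, where $b$ is linear and*

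$$|b(\delta)|\le\pi\sqrt V\quad\text{whenever }\delta\in K_h\text{ and }V(h)\le V.$$

In particular, when $h$ is known, a fixed design is within a factor $1+\pi^2$ of the best sequential policy. The results below also hold if the oracle is restricted to fixed designs, because our lower bounds use only such oracles.

## 3 Optimal acquisition without a bias bound

### 3.1 Sequential policies

**Theorem 2 (Universal price).** *As $L\to\infty$, uniformly over all problems,*

$$\mathcal A_\infty=(2+o(1))\,L.$$

Since $1\le\mathcal A_\infty\le e^L$, it follows that $\mathcal A_\infty$ is within absolute constant factors of $1+L$ for every problem.

### 3.2 Fixed designs and limited rounds

Suprema in the next two theorems range over problems with a given value of $L$. We write $\log^{(k)}$ for the $k$-fold iterated logarithm.

**Theorem 3 (Fixed designs).** *As $L\to\infty$,*

$$\sup\mathcal A_1=(1+o(1))\,L^2.$$

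*If the supremum is restricted to a fixed discrepancy dimension $d\ge1$, it equals $(2+o(1))\,dL$.*

**Theorem 4 (Limited rounds).** *For each fixed $2\le R<\infty$, as $L\to\infty$,*

$$\sup\mathcal A_R=(2+o(1))\,L\log^{(R-1)}L.$$

Fixed designs are therefore asymptotically optimal for a scalar discrepancy, and can lose a factor of two already when $d=2$. A second round reduces the worst-case price from $L^2$ to $2L\log L$, but no fixed number of rounds reaches order $L$. Allowing a random first round leaves all these orders unchanged (Section D.1).

## 4 A ladder of experiments

### 4.1 Reduction

In the *ladder model*, spending $x>0$ at a real level $s\le L$ returns an independent observation

$$Y\sim\mathcal N(\mu_s,\sigma_s^2/x),\qquad\sigma_s=e^{-s/2}.$$

For an unknown $s_*\in[0,L]$, we have $|\mu_s-\theta|\le\beta\sigma_s$ for all $s\le s_*$. The remaining means are arbitrary. Put

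$$\kappa_1=L^2,\qquad\kappa_R=2L\log^{(R-1)}L\quad(2\le R<\infty),\qquad\kappa_\infty=2L.$$

**Proposition 5 (Estimation on the ladder).** *For every $1\le R\le\infty$ and $\epsilon>0$, there are $\beta_0>0$ and $L_0$ with the following property. If $\beta\le\beta_0$ and $L\ge L_0$, a policy in $\Pi_R$ of cost at most $(1+\epsilon)\kappa_R$ satisfies*

$$\mathbb E(\widehat\theta-\theta)^2\le(1+\epsilon)e^{-s_*}$$

*for all $s_*$ and all permitted means. If the differences $\mu_s-\mu_L$ are known linear functions of a parameter in $\mathbb R^d$, the statement for $R=1$ also holds with $2dL$ in place of $\kappa_1$.*

This gives every upper bound in Section 3. Let $a$ be the cost bound in Proposition 5. Measure money in units of $B/a$ and the target in units of $\sqrt{aV(\infty)}$. To spend $x$ at level $s$, take the design of Proposition 1 for $V=V(\infty)e^{-s}$ and multiply its expenditures by $x/a$. Add independent noise if needed to make the variance exact. For $\delta\in K_h$, this realizes the ladder with

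$$s_*=\log\{V(\infty)/V(h)\},\qquad\beta=\pi/\sqrt a\to0,$$

and $\mu_s-\mu_L$ is linear in $\delta$. In the original units, the risk is at most $(1+\epsilon)aV(h)$.

### 4.2 Why the constant is two

A pilot of negligible cost estimates $\theta$ to within $4L^2\sigma_{s_*}$. The policy then audits this pilot at successive levels. If it finds a disagreement at level $s$, it confirms the disagreement and repairs the pilot using nearby levels.

A false confirmation causes squared error of roughly $e^{-s}$, while the permitted risk can be as small as $e^{-L}$. Confirmation therefore needs error probability $e^{-(L-s)}$, which costs $2(L-s)$. A fixed design must pay this at every level, for a total of $L^2$. A sequential policy pays it once.

The audit needs much less confidence. An error of $z\sigma_s$ may be missed with probability $z^{-2}$ without exceeding the permitted risk. A wedge-shaped stopping boundary achieves this at cost $1+\sqrt{2/\pi}<2$ per unit of $s$. The cost of reaching level $s$ is thus covered by the saving of $2s$ in confirmation.

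### 4.3 Information requirements

Let $I(v)=\sum y\,|G_jv|^2$, summed over all purchases made by a policy.

**Proposition 6 (Information lower bounds).** *Fix $\gamma>0$ and $1\le R\le\infty$. Suppose a policy in $\Pi_R$, parameters $v_1,\dots,v_n$, and events $E_1,\dots,E_n$ satisfy*

$$\mathbb P_{v_i}(E_i)\ge\gamma,\qquad\mathbb P_0(E_i)\le e^{-\lambda_i},\qquad\sum_iI(v_i)\le S\ \text{ on every path}.$$

*As $\min_i\lambda_i\to\infty$:*

1. *$S\ge(2-o(1))\max_i\lambda_i$.*
2. *If $R=1$, then $S\ge(2-o(1))\sum_i\lambda_i$.*
3. *If $2\le R<\infty$, $n\to\infty$, and $\min_i\lambda_i\ge\gamma n$, then $S\ge(2-o(1))\,n\log^{(R-1)}n$.*

## 5 Examples

### 5.1 Sources ordered by cost and reliability

**Example 7 (Ordered sources).** Choose $0=s_0<s_1<\dots<s_d=L$. Type $j$ has mean $\theta+\delta_j$ and precision $e^{s_j}$ per unit cost, with $\delta_0=0$. Take $B=1$ and

$$K_h=\{\delta:|\delta_j|\le hL^{2j},\ j=1,\dots,d\}.$$

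Then $\Gamma_0=e^L$ and $\Gamma_\infty=1$. These independent scalar sources, with one unknown radius, give all the lower bounds in Theorems 3 and 4.

### 5.2 An unknown multifidelity exponent

Suppose an observation of fidelity $k\in[1,\infty)$ costs $k$ and has law $\mathcal N(\theta+\delta_k,1)$. Allocations remain continuous. Assume $|\delta_k|\le k^{-\alpha}$ for all $k$, where $\alpha$ is unknown in $[\alpha_-,\alpha_+]$ and $0<\alpha_-<\alpha_+<\infty$.

Call a penalty $p(B)\ge1$ *attainable* in $\Pi_R$ if policies in that class have risk

$$O\big(\{p(B)/B\}^{2\alpha/(2\alpha+1)}\big)\qquad(B\to\infty),$$

uniformly in $\alpha$, $\theta$, and $\delta$. If $\alpha$ were known, a single fidelity would achieve this with $p=1$.

**Corollary 8 (Optimal adaptive rates).** *Let*

$$p_1=(\log B)^2,\qquad p_R=\log B\cdot\log^{(R)}B\quad(2\le R<\infty),\qquad p_\infty=\log B.$$

*Then $p_R$ is attainable in $\Pi_R$, and every penalty $p$ attainable in $\Pi_R$ satisfies $\liminf_{B\to\infty}p/p_R>0$.*

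The classical logarithmic penalty of Lepski (1990) is thus attainable here only with an unbounded number of rounds.

## 6 Related work

**Acquisition with biased observations.** Anonymous (2026) supplies our model and the two information rates, and derives second-order risk expansions for a known scalar bound. Epanomeritakis & Viviano (2026) also compare a design with an oracle that knows the bias radius. Their main setting has no unbiased estimate of the target, whereas ours includes a trusted type. Fiegel et al. (2020) adapt to unknown fidelity bias in optimization, up to logarithmic factors.

**Adaptation with given data.** Logarithmic penalties originate with Lepski (1990), and our two-point argument follows the principle of Brown & Low (1996). Cai & Low (2005) treat linear functionals over general convex classes in a given experiment. The constant two appears in Donoho & Johnstone (1994) and in the two-estimator problem of Armstrong et al. (2025), the closest predecessor of Theorem 2. Our contribution is that it persists when each bias level requires its own experiment. Nestedness matters: with given samples and unordered source biases, Chakraborty & Maity (2026) obtain polynomial prices.

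**Sequential testing and limited rounds.** Sequential sampling saves logarithmic factors in noisy computation (Feige et al., 1994), and iterated logarithms govern round complexity in best-arm identification (Agarwal et al., 2017). Our finite-round screening follows the latter pattern. The audit boundary is a variant of the inner wedge of Sobel & Wald (1949). The pilot and repair use the interval-intersection rule of Goldenshluger & Nemirovski (1997).

**Linear estimation and optimal design.** Proposition 1 combines the van Trees inequality with the dualities of Elfving (1952) and Donoho (1994). The dimension-dependent upper bound uses the equivalence theorem of Kiefer & Wolfowitz (1960).

## 7 Conclusion

An unknown bias bound costs a sequential buyer a factor asymptotic to $2\log(\Gamma_0/\Gamma_\infty)$, whatever the menu. Limiting the number of rounds raises the worst-case price by an amount that we determine with its leading constant. The results assume Gaussian observations, known covariances, continuous allocations, and nested bias sets. The constants are asymptotic in $L$, and the policies have not been tuned for moderate $L$.

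## A Appendix overview

Section B proves Proposition 1. Section C proves Proposition 5, which completes the upper bounds in Theorems 2–4. Section D proves Proposition 6 and the matching lower bounds. Section E proves Corollary 8.

## B Proofs for the oracle problem

Let $K=\bigcup\{K_h:V(h)\le V\}$. This set is symmetric and convex, so its gauge $\|\cdot\|$ is a seminorm on $\operatorname{span}K$. Put $N(v)^2=B\max_j|G_jv|^2$.

Fix $v=(\theta,\delta)$ with $\delta\in\operatorname{span}K$, and fix $\tau>0$ with $\tau\|\delta\|<1$. The submodel $\{tv:|t|\le\tau\}$ lies in some $\mathbb R\times K_h$ with $V(h)\le V$. Under any policy, the score for $t$ is a sum of conditionally centered Gaussian increments. Its variance is $\mathbb E_{tv}I(v)\le N(v)^2$.

The van Trees inequality bounds the Bayes risk for $t$ below by the reciprocal of the sum of the average Fisher information and the prior Fisher information (Gill & Levit, 1995). The prior $\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$ has information $\pi^2/\tau^2$. Hence

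$$V\ge V(h)\ge\frac{\theta^2}{N(v)^2+\pi^2/\tau^2}.\tag{4}$$

Letting $\tau\uparrow1/\|\delta\|$ gives $|\theta|\le\sqrt V\{N(v)+\pi\|\delta\|\}$.

Thus $\theta$ is a well-defined linear function of $((G_jv)_j,\delta)$, dominated by the seminorm

$$((z_j)_j,\delta)\mapsto\sqrt V\,\big\{\sqrt B\max_j|z_j|+\pi\|\delta\|\big\}.$$

By Hahn–Banach, there are vectors $w_j$ and a linear function $b$ such that, on $\mathbb R\times\operatorname{span}K$,

$$\sum_jw_j^\top G_jv=\theta+b(\delta),\qquad\sum_j|w_j|\le\sqrt{BV},\qquad|b(\delta)|\le\pi\sqrt V\|\delta\|.$$

The first identity extends $b$ linearly to $\mathbb R^d$. Spend $y_j=B|w_j|/\sum_i|w_i|$ on type $j$. The statistic $\sum_jw_j^\top Z_j$ has the required mean and has variance $(\sum_j|w_j|)^2/B\le V$.

For the endpoints, the same van Trees bound with $\tau\to\infty$ and $v=(1,0)$ gives $V(0)\ge1/(B\Gamma_0)$. Buying a maximizing type attains this value. Taking $v=(1,u)$ gives $V(\infty)\ge1/(B\Gamma_\infty)$. Conversely, Equation (3) gives $|\theta|\le N(v)/\sqrt{B\Gamma_\infty}$ for all $v$. The Hahn–Banach argument with $K=\mathbb R^d$ then yields an unbiased statistic of variance at most $1/(B\Gamma_\infty)$. □

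## C Proofs for the ladder model

### C.1 Conventions

Fix $R$ and a number $\varepsilon>0$ below a sufficiently small absolute constant, with $1/\varepsilon$ an integer. It suffices to prove Proposition 5 with $1+C\varepsilon$ in place of $1+\epsilon$, where $C$ denotes an absolute constant. Asymptotic notation refers to $L\to\infty$ and may depend only on $\varepsilon$ and $R$. A probability is *negligible* if it is $O(L^{-k})$ for every $k$. Set

$$\beta_0=\frac{\varepsilon e^{-1/(2\varepsilon)}}{100},\quad J=\varepsilon^{-2},\quad H=(\log L)^2,\quad D=8\log L,\quad q_s=2(L-s)+\varepsilon L.$$

Let $\mathcal G=\varepsilon\mathbb Z\cap[0,L]$ and $\sigma_*=\sigma_{s_*}$. Call a level $s$ *valid* if $s\le s_*$. The choice of $\beta_0$ ensures that

$$|\mu_u-\theta|\le\varepsilon\sigma_s/100\quad\text{if $s$ is valid and }s-1/\varepsilon\le u\le s.\tag{5}$$

### C.2 Pilot and repair

Given closed intervals ordered by increasing level, the *intersection rule* returns the midpoint of their last nonempty initial intersection. The output always lies in the first interval. If the first $k$ intervals contain $\theta$, the error is at most the length of the $k$th.

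**Pilot.** At each integer level $u\in[0,L]$, spend $1/L$ and form the interval $Y_u\pm L^2\sigma_u$. Let $\bar\theta$ be the output of the intersection rule. The cost is at most $2$. With probability at least $1-e^{-L^2}$, all valid intervals contain $\theta$. In that case,

$$\Delta:=|\bar\theta-\theta|/\sigma_*\le2e^{1/2}L^2\le4L^2.\tag{6}$$

The pilot is bought in the first round, and its noise is independent of all other noise.

**Repair.** Associate with each integer $u\in[-D-1,L]$ one observation of cost $H$, and the interval of radius $\varepsilon\sigma_u/4$ around it. Except with negligible probability, all valid intervals contain $\theta$. We then say that repair succeeds.

For $s\in\mathcal G$, let $\widetilde\theta_s$ be the output of the intersection rule on those levels with $s-D-1\le u\le s+D$. Computing one $\widetilde\theta_s$ costs $O(\log^3L)$. If $|s-s_*|\le D$, these levels include $\lfloor s_*\rfloor$. Successful repair therefore gives

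$$|\widetilde\theta_s-\theta|\le\varepsilon\sigma_*\qquad(|s-s_*|\le D).\tag{7}$$

**Output.** A *detector* returns $\widehat s\in\mathcal G\cup\{\infty\}$. If $\widehat s=\infty$, set $\widehat\theta=\bar\theta$. Otherwise, let $\widehat\theta$ be the projection of $\widetilde\theta_{\widehat s}$ onto the interval $\bar\theta\pm L^3\sigma_{\widehat s}$.

**Lemma 9 (Reduction to detection).** *Suppose that, conditionally on any pilot with $\Delta\le4L^2$,*

$$\mathbb P(\widehat s=s)\le L^{-9}e^{s-L}\quad\text{for }s<s_*-D,\tag{8}$$

$$\Delta^2\,\mathbb P(\widehat s>s_*)\le1+C\varepsilon.\tag{9}$$

*Then $\mathbb E(\widehat\theta-\theta)^2\le(1+C'\varepsilon)\sigma_*^2$ for large $L$, with $C'$ absolute.*

*Proof.* We always have $|\widehat\theta-\theta|\le|Y_0-\theta|+L^2+L^3$, where $Y_0$ is the pilot observation at level zero. By Cauchy–Schwarz, failure of Equation (6) contributes $O(L^6e^{-L^2/2})=o(\sigma_*^2)$. Assume from now on that Equation (6) holds.

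If $\widehat s=s<s_*-D$, the error is at most $2L^3\sigma_s$. By Equation (8), these outcomes contribute at most $4|\mathcal G|L^{-3}e^{-L}=o(\sigma_*^2)$. If $\widehat s\ge s_*-D$, the error is at most $2L^7\sigma_*$, so failure of repair also contributes $o(\sigma_*^2)$.

Three cases remain, all with successful repair.

- If $s_*-D\le\widehat s\le s_*$, the projection interval contains $\theta$. By Equation (7), the error is at most $\varepsilon\sigma_*$.
- If $s_*<\widehat s\le s_*+D$, then $\widehat\theta$ lies between $\bar\theta$ and $\widetilde\theta_{\widehat s}$. The error is at most $(\Delta+\varepsilon)\sigma_*$.
- If $\widehat s>s_*+D$, then $|\widehat\theta-\bar\theta|\le\sigma_*/L$, and the same bound holds.

By Equation (9), these cases contribute at most $\{\varepsilon^2+(\sqrt{1+C\varepsilon}+\varepsilon)^2\}\sigma_*^2$. □

### C.3 Tests

For the rest of Section C, condition on a pilot with $\Delta\le4L^2$. Put

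$$z_s=(\theta-\bar\theta)/\sigma_s,\qquad|z_s|=\Delta e^{(s-s_*)/2}.$$

A valid grid level is *quiet* if $|z_s|\le\varepsilon/10$ and *loud* if $|z_s|\ge1+\varepsilon$. Every grid level below $s_*-D$ is quiet. Only $O(\log L)$ valid grid levels are not quiet. At most $1+2\varepsilon^{-1}\log(20/\varepsilon)<J$ are neither quiet nor loud.

A *test of precision $q$* at level $s$ uses a Gaussian statistic $T$ of variance at most $1/q$, whose mean is within $\varepsilon/100$ of $z_s$ when $s$ is valid. It *fires* if $|T|\ge1$. Gaussian tail bounds give

$$\mathbb P(\text{fires})\le2e^{-q(1-\varepsilon/4)/2}\quad\text{at a quiet level},\tag{10}$$

$$\mathbb P(\text{does not fire})\le e^{-q(|z_s|-1)^2/3}\quad\text{at a loud level}.\tag{11}$$

A *direct* test spends $q$ at level $s$ and uses $T=(Y-\bar\theta)/\sigma_s$.

Tests at neighboring levels can also share data. For a positive nonincreasing function $q(\cdot)$, spend $\varepsilon q(u)$ at every $u\in\varepsilon\mathbb Z\cap(-1/\varepsilon,L]$. For $s\in\mathcal G$, take the precision-weighted average over $u=s-k\varepsilon$, $0\le k<J$. Its precision is at least

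$$q(s)e^s\,\frac{\varepsilon(1-e^{-1/\varepsilon})}{1-e^{-\varepsilon}}\ge q(s)e^s.$$

By Equation (5), subtracting $\bar\theta$ and dividing by $\sigma_s$ gives a *pooled* test of precision $q(s)$. Pooled tests whose grid indices are congruent modulo $J$ are independent.

Each detector below returns $s$ only if a test of precision $q_s$ fires there. Since $q_s\le3L$, the bound in Equation (10) is at most $2e^{s-L-\varepsilon L/8}$. **Equation (8) therefore holds for all of them.**

Equation (9) is immediate if $\Delta\le1+4\varepsilon$. We may thus assume that the last valid grid level $s^\circ$ satisfies

$$z^\circ:=|z_{s^\circ}|\ge\Delta e^{-\varepsilon/2}\ge1+3\varepsilon.\tag{12}$$

Because $\Delta^2\le16L^4$, events of probability $O(L^{-10})$ do not affect Equation (9).

### C.4 One round

Run pooled tests of precision $q_s$, and let $\widehat s$ be the first level that fires, or $\infty$ if none does. Buy all repair observations in advance. The total cost is $(1+\varepsilon)L^2+O(L\log^2L)$. By Equations (11) and (12), $s^\circ$ fires except with negligible probability. This proves Equation (9).

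**Dimension $d$.** Suppose $\mu_s-\mu_L=f_s^\top\delta$ with known $f_s\in\mathbb R^d$. Let $\mathcal S$ contain the grid and the repair levels. We construct unbiased Gaussian estimates of every $\mu_s$, $s\in\mathcal S$, with variance at most $\sigma_s^2/q_s$. They can replace both the pooled tests and the repair observations, since the one-round argument uses only marginal tail bounds for these.

Put $q'_s=q_s+\varepsilon L$, $g_s=\sqrt{q'_s}\,f_s/\sigma_s$, and $\rho_s=e^{-(L-s)/2}$. Spending $q'_s(1+\rho_s)$ at level $s$ and $q'_s\rho_s(1+\rho_s)$ at level $L$ measures $g_s^\top\delta$ with variance one. For large $L$, this costs

$$q'_s(1+\rho_s)^2\le(2+9\varepsilon)L.$$

The Kiefer–Wolfowitz theorem, applied in the span of the $g_s$, gives a probability vector $(w_u)$ such that $M=\sum_uw_ug_ug_u^\top$ is invertible on that span and $g_s^\top M^{-1}g_s\le d$ for every $s$. Measure each $g_u^\top\delta$ with precision $dw_u$. Least squares then estimates every $g_s^\top\delta$ with variance at most one.

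Finally, spend $4\varepsilon L$ on a separate measurement of $\mu_L$. With $y=L-s$, the resulting estimate of $\mu_s$ has variance at most

$$\sigma_s^2\left\{\frac1{q'_s}+\frac{e^{-y}}{4\varepsilon L}\right\}\le\frac{\sigma_s^2}{q_s}.$$

The last step uses $q_sq'_s\le2\varepsilon^2L^2(1+y)^2\le4\varepsilon^2L^2e^y$. The total cost is at most $(1+C\varepsilon)2dL$.

### C.5 A fixed number of rounds

Let $2\le R<\infty$ and $\ell_k=\log^{(k)}L$, with $\ell_0=L$. For $1\le r<R$, put

$$k_r=\left\lceil\frac{20L}{\varepsilon\ell_{R-r-1}}\right\rceil.$$

Round $r<R$ uses tests of precision $2(1+\varepsilon)\ell_{R-r}$. Round one applies pooled tests to the whole grid. Later rounds apply direct tests to the retained levels. After round $r$, retain the lowest $2Jk_r$ tested levels that fired, or all of them if there are fewer.

In round $R$, run a direct test of precision $q_s$ at each retained level and buy its repair data. Return the lowest level that fires, or $\infty$ if none does.

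The first round costs $2(1+\varepsilon)(L+O(1))\ell_{R-1}$. Each later round costs $O(L)$; for the last round, this uses $k_{R-1}=O(1)$. The total is at most $(1+C\varepsilon)\kappa_R$.

To prove Equation (9), imagine that every test at every level is drawn in advance. Fix $r<R$ and write $\ell=\ell_{R-r-1}$. By Equation (10), a quiet level fires in round $r$ with probability at most $p=2\ell^{-1-\varepsilon/2}$. If at least $Jk_r$ quiet levels fire, some residue class modulo $J$ contains $k_r$ of them. Since $|\mathcal G|\le2L/\varepsilon$, this has probability at most

$$J\left(\frac{e|\mathcal G|p}{k_r}\right)^{k_r}\le J\ell^{-\varepsilon k_r/2}\le J\ell^{-10L/\ell}\le JL^{-10}.$$

The last inequality holds because $(\log x)/x$ decreases on $[e,L]$. Exclude these events, and the negligible event that some loud level does not fire in round $R$.

Suppose $s^\circ$ fires in all rounds $r<R$, and let $t$ be the lowest loud level that does so. We claim that $t$ is always retained.

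- For $r\le R-2$, the firing levels below $t$ comprise fewer than $Jk_r$ quiet levels and $O(\log L)<Jk_r$ others.
- For $r=R-1$, a tested level below $t$ that fires has fired in every round so far, so it is not loud. There are fewer than $Jk_r+J\le2Jk_r$ such levels.

Hence $\widehat s\le t\le s_*$. Equation (11) now gives

$$\mathbb P(\widehat s>s_*)\le R\,e^{-2\ell_{R-1}(z^\circ-1)^2/3}+O(L^{-10}).$$

By Equation (12), $\Delta^2$ times this bound tends to zero uniformly. This proves Equation (9).

### C.6 The sequential audit

For a standard Brownian motion $W$ and $0<\eta\le1/4$, define

$$\xi_\eta(W)=\inf\{t\ge1:|W_u|<(1-\eta)u-1\text{ for all }u\in[t-\eta,t]\}.$$

**Lemma 10 (Wedge time).** *For $t\ge8$, $\mathbb P(\xi_\eta>t)\le2e^{-t/8}$. For some absolute $\eta$, $\mathbb E\xi_\eta\le1.9$.*

*Proof.* For $t\ge8$, the event $\xi_\eta>t$ forces $\sup_{u\le t}|W_u|\ge t/2$. This gives the tail bound.

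As $\eta\downarrow0$, continuity gives $\xi_\eta\downarrow\xi_0=\inf\{t:|W_t|<t-1\}$. Given $W_1=w$, the time $\xi_0-1$ is the passage time of a Brownian motion with unit drift over distance $|w|$. Its mean is $|w|$. Thus $\mathbb E\xi_0=1+\sqrt{2/\pi}<1.8$, and dominated convergence applies. □

Fix this $\eta$, and take $\varepsilon\le\min\{\eta,1/20\}$.

**The detector.** Divide $\mathcal G$ into consecutive blocks of $J$ levels; the last may be shorter. Visit the levels in increasing order, resetting $X=\tau=0$ at the start of each block. At level $s$, proceed as follows.

1. If $|X|<\sigma_s\tau-1/\sigma_s$, the level is *cleared*. Move to the next level.
2. Otherwise, if less than $H$ has been spent at this level, spend $\eta$ to observe $Y$. Add $\eta(Y-\bar\theta)/\sigma_s^2$ to $X$ and $\eta/\sigma_s^2$ to $\tau$, and return to step 1.
3. Otherwise, buy a direct statistic $T$ of precision $H$. If $|T|<1+2\varepsilon$, move to the next level. If not, raise an *alarm*.
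4. After an alarm, run a direct test of precision $q_s$ and stop. Return $s$ if it fires and $\infty$ otherwise.

Return $\infty$ if the grid is exhausted. Also *abort* and return $\infty$ if a purchase in step 2 or 3 would bring the detector's total spending above $2s+\varepsilon L$.

On every path, the detector costs at most $2s+\varepsilon L+q_s=2(1+\varepsilon)L$. The pilot and one repair add $O(\log^3L)$. It remains to prove Equation (9).

**Step 1: possible failures.** The event $\widehat s>s_*$ requires one of the following:

- (a) A valid level that is not loud raises an alarm, a loud level does not fire in step 4, or $s^\circ$ reaches step 3 without raising an alarm.
- (b) The level $s^\circ$ is cleared.
- (c) The detector aborts at a valid level.

Each event in (a) requires a deviation of at least $0.99\varepsilon$ in a statistic of precision at least $H$. Their union has negligible probability.

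**Step 2: Brownian representation.** The noise in each increment of $X$ has variance equal to the corresponding increment of $\tau$. We can therefore realize the accumulated noise as $W(\tau)$, using an independent Brownian motion for each block.

For a valid level $s$ in the block, put $t=\sigma_s^2\tau$ and $W^s_t=\sigma_sW(t/\sigma_s^2)$. Then $W^s$ is a standard Brownian motion. By Equation (5), at every check in the block up to and including those at level $s$,

$$\sigma_sX=W^s_t+t(z_s+\zeta),\qquad|\zeta|\le\varepsilon/100,\tag{13}$$

where $\zeta$ may depend on the path. The clearing condition for $s$ is $|\sigma_sX|<t-1$.

**Step 3: clearing $s^\circ$.** By symmetry, assume $z_{s^\circ}>0$, and put $z'=z^\circ-\varepsilon/100>1$. By Equation (13), clearing requires $W^{s^\circ}_t+(z'-1)t<-1$ for some $t$. This line-crossing event has probability

$$e^{-2(z'-1)}\le(z')^{-2}\le(1+C\varepsilon)\Delta^{-2}.$$

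**Step 4: cost of a quiet block.** Consider the detector without the abort rule; the two versions agree until the first abort. Put $\xi^s=\xi_\eta(W^s)$. Except with negligible probability, $\xi^s<H$ at every valid grid level. Work on this event.

Consider a full block of quiet levels $s_1<\dots<s_J$. The clearing regions shrink as the level increases. If the condition for $s_i$ holds while the detector is at an earlier level of the block, all levels through $s_i$ are therefore cleared without further purchases.

Until $s_i$ is cleared, each purchase advances the clock $\sigma_{s_i}^2\tau$ by at most $\eta$. The clock cannot skip a closed interval of length $\eta$. Since $|z_{s_i}+\zeta|\le\eta$, Equation (13) shows that $s_i$ is cleared at a precision $\tau_i$ with

$$\sigma_{s_i}^2\tau_i\le\xi^{s_i}<H.$$

In particular, step 3 is never reached in this block. With $\tau_0=0$, summation by parts bounds the block's cost by

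$$\sum_{i=1}^J\sigma_{s_i}^2(\tau_i-\tau_{i-1})\le\varepsilon\sum_{i=1}^J\min\{\xi^{s_i},H\}+\min\{\xi^{s_J},H\}.\tag{14}$$

**Step 5: the abort probability.** Unconditionally, the right sides of Equation (14) are independent across blocks and lie in $[0,2H/\varepsilon]$. Each has mean at most $1.9(1/\varepsilon+1)\le2/\varepsilon$.

By level $s$, the detector has entered at most $\varepsilon s+1$ blocks. Hoeffding's inequality and a union bound show that, except with negligible probability, the spending on full quiet blocks through level $s$ is at most

$$2s+2/\varepsilon+\varepsilon L/2$$

for every $s$. The remaining valid levels number $O(\log L)$, and each costs at most $2H+\eta$. Total spending at every valid level $s$ is thus below $2s+\varepsilon L$, so (c) has negligible probability.

Steps 1, 3, and 5 prove Equation (9). Lemma 9 completes the proof of Proposition 5. □

## D Proofs of the lower bounds

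### D.1 Proof of Proposition 6

Fix $0<\varepsilon<1/2$. Let $I_r(v)$ be the part of $I(v)$ bought in the first $r$ rounds. It is determined by the seed and the first $r-1$ rounds.

On the first $r$ rounds, $\log(d\mathbb P_v/d\mathbb P_0)=U+I_r(v)/2$, where $U=\sum y(G_jv)^\top(Z-G_jv)$. Successive conditioning gives $\mathbb E_v\exp\{\lambda U-\lambda^2I_r(v)/2\}=1$. Taking $\lambda=\varepsilon/2$ yields, for every $T>0$,

$$\mathbb P_v\{U>\varepsilon T/2,\ I_r(v)\le T\}\le e^{-\varepsilon^2T/8}.$$

Hence, for any event $E$ determined by the seed and the first $r$ rounds,

$$\mathbb P_v\{E,\ I_r(v)\le T\}\le e^{(1+\varepsilon)T/2}\,\mathbb P_0(E)+e^{-\varepsilon^2T/8}.\tag{15}$$

Apply this to all rounds, with $E=E_i$ and $T=2(1-\varepsilon)\lambda_i$. The right side tends to zero, so eventually

$$\mathbb P_{v_i}\{I(v_i)>2(1-\varepsilon)\lambda_i\}\ge\gamma/2\quad\text{for all }i.\tag{16}$$

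This proves part 1. It also proves part 2, since $I(v_i)$ is nonrandom when $R=1$.

For part 3, write $\ell_k=\log^{(k)}n$, with $\ell_0=n$. We may assume $S\le2n\ell_{R-1}$. Define

$$T_r=2(1-\varepsilon)\ell_{R-r}\quad(r<R),\qquad T_R=\gamma n,\qquad F_{i,r}=\{I_r(v_i)>T_r\}.$$

On every path, at most $S/T_r$ of the events $F_{i,r}$ occur. For $2\le r\le R$, the event $F_{i,r}$ is determined after round $r-1$. Applying Equation (15) to the first $r-1$ rounds gives

$$\sum_i\mathbb P_{v_i}(F_{i,r}\setminus F_{i,r-1})\le\ell_{R-r}^{\,1-\varepsilon^2}\frac S{T_r}+ne^{-\varepsilon^2T_{r-1}/8}=o(n).\tag{17}$$

Here we used $T_r\asymp\ell_{R-r}$ and $\ell_{R-1}\le\log\ell_{R-r}$.

By Equation (16), $\mathbb P_{v_i}(F_{i,R})\ge\gamma/2$. The first round is nonrandom, so each index with $I_1(v_i)\le T_1$ contributes at least $\gamma/2$ to the sum of Equation (17) over $r$. There are only $o(n)$ such indices. Therefore $S\ge(n-o(n))T_1$, and letting $\varepsilon\downarrow0$ proves part 3. □

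If the first round is random, its law is the same under every parameter. Taking expectations of $\sum_iI_1(v_i)$ and using Equations (16) and (17) gives parts 2 and 3 with $\gamma$ in place of $2$.

### D.2 The lower bound in Theorem 2

Suppose a policy has worst-case ratio at most $a$ in Equation (2). Let $u$ attain the minimum in Equation (3). Put

$$r^2=aV(\infty),\qquad v_1=(1+2\varepsilon)r\,(1,u),\qquad E_1=\{\widehat\theta\ge\varepsilon r\}.$$

Markov's inequality gives

$$\mathbb P_{v_1}(E_1)\ge1-(1+\varepsilon)^{-2},\qquad\mathbb P_0(E_1)\le\frac{aV(0)}{\varepsilon^2r^2}=\varepsilon^{-2}e^{-L}.$$

On every path, $I(v_1)\le(1+2\varepsilon)^2r^2B\Gamma_\infty=(1+2\varepsilon)^2a$. Part 1 of Proposition 6 gives $(1+2\varepsilon)^2a\ge(2-o(1))L$, uniformly over problems. Let $\varepsilon\downarrow0$. □

### D.3 The lower bounds in Theorems 3 and 4

Use Example 7 and a policy with worst-case ratio at most $a$. We may assume $a\le2L^2$. For $i<d$, set

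$$h_i=L^{-2i}\sqrt{\varepsilon e^{-s_i}},\qquad r_i^2=(1+\varepsilon)ae^{-s_i}.$$

Buying only type $i$ shows that $V(h_i)\le(1+\varepsilon)e^{-s_i}$. The policy therefore has risk at most $r_i^2$ on $K_{h_i}$.

Let $v_i$ have target $\theta_i=(1+2\varepsilon)r_i$ and discrepancies $\delta_j=-\theta_i\mathbf 1\{j>i\}$. For large $L$ and $j>i$,

$$h_iL^{2j}\ge L^2\sqrt{\varepsilon e^{-s_i}}\ge\theta_i,$$

so this discrepancy lies in $K_{h_i}$. For $E_i=\{\widehat\theta\ge\varepsilon r_i\}$, Markov's inequality gives

$$\mathbb P_{v_i}(E_i)\ge1-(1+\varepsilon)^{-2},\qquad\mathbb P_0(E_i)\le e^{-\lambda_i},\qquad\lambda_i=L-s_i-2\log(1/\varepsilon).$$

Under $v_i$, all types $j>i$ have mean zero. Let $y_j$ be the total spending on type $j$. If consecutive levels differ by at least $g$, then

$$\sum_iI(v_i)\le(1+2\varepsilon)^3a\sum_jy_j\sum_{i\ge j}e^{s_j-s_i}\le\frac{(1+2\varepsilon)^3a}{1-e^{-g}}=:S.$$

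**Fixed dimension.** Take $s_j=j\sqrt L$ for $j<d$, so that $g=\sqrt L$ is admissible for large $L$. Part 2 of Proposition 6 gives $(1+2\varepsilon)^3a\ge(2-o(1))dL$.

**Unrestricted dimension.** Take $d=\lceil L/\varepsilon\rceil$ and equal spacing $g=L/d$. Then $gS\le(1+C\varepsilon)a$. Use the $n\ge(1-\varepsilon)L/g$ indices with $s_i\le(1-\varepsilon)L$. For these indices, $\min_i\lambda_i/n$ is bounded away from zero, and

$$2g\sum_i\lambda_i=(1-\varepsilon^2+o(1))L^2.$$

Parts 2 and 3 of Proposition 6 give $a\ge(1-C\varepsilon-o(1))\kappa_R$ for every finite $R$.

Letting $\varepsilon\downarrow0$ completes both theorems. □

## E Proof for multifidelity estimation

For a penalty $p$, put $N=B/p$ and $k(\alpha)=N^{1/(2\alpha+1)}$. Then

$$k(\alpha)/N=k(\alpha)^{-2\alpha}=N^{-2\alpha/(2\alpha+1)}.$$

**Upper bound.** Take $p=p_R$ and $L=\log\{k(\alpha_-)/k(\alpha_+)\}$. Then $L\to\infty$ and $L\le\log B$. Apply Proposition 5 with $\epsilon=1$ and $\beta=\min\{\beta_0,1/2\}$.

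Assign fidelity $k(\alpha_-)e^{-s}$ to level $s$. Measure money in units of $\beta^2N$ and the target in units of $\beta^{-1}\sqrt{k(\alpha_-)/N}$. This realizes the ladder with $s_*=\log\{k(\alpha_-)/k(\alpha)\}$, because every valid level has bias at most $\beta\sigma_*$. In the original units, the cost is at most $2\kappa_R\beta^2N\le4\beta^2B\le B$. The risk is at most $2\beta^{-2}k(\alpha)/N$.

**Lower bound.** Suppose the risk is at most $Mk(\alpha)/N$, with $M\ge1$ fixed. It suffices to consider budgets for which $p\le(\log B)^2$.

Let $k_1,\dots,k_n$ be the powers of two between $k((\alpha_-+\alpha_+)/2)$ and $k(\alpha_-)$, so $n\asymp\log B$. Define $\alpha_i$ by $k(\alpha_i)=k_i$. Let $v_i$ have

$$\theta_i=4\sqrt{Mk_i/N},\qquad\delta_k=-\min\{\theta_i,k^{-\alpha_i}\}.$$

For $E_i=\{\widehat\theta\ge\theta_i/2\}$, Markov's inequality gives $\mathbb P_{v_i}(E_i)\ge3/4$. It also gives $\mathbb P_0(E_i)\le k(\alpha_+)/(4k_i)\le B^{-c}$ for some fixed $c>0$.

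Under $v_i$, fidelity $k$ has mean $(\theta_i-k^{-\alpha_i})_+$. This vanishes unless $k_i\le M'k$, where $M'=(4\sqrt M)^{1/\alpha_-}$. Summing over the purchased fidelities gives

$$\sum_iI(v_i)\le\sum_k\frac{y_k}k\sum_{i:\,k_i\le M'k}\frac{16Mk_i}N\le32MM'p.$$

The proof of Proposition 6 uses neither finiteness of the menu nor a trusted type. Its three parts give $p\ge c'p_R$ for $R=\infty$, $R=1$, and $2\le R<\infty$, respectively, with $c'>0$ independent of $B$. □
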